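\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\FR}{\mathrm{FR}_T}
\newcommand{\RR}{\mathrm{RR}_T}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\proofpart}[2]{\par\medskip\noindent\emph{Part #1: #2.}\ }

\title{Tight Fairness Regret for Merit-based Combinatorial Semi-Bandits\\ under Every Delay Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, the minimax fairness regret of merit-based fair combinatorial semi-bandits with delayed feedback. The result holds for every horizon and every assignment of delay distributions to the arms. The rate is an average over the arms, whereas earlier bounds depend on the slowest arm, and it can grow as $T^{2/3}$ over a range of horizons. One algorithm attains it under both reward-independent and reward-dependent delays, without knowing the distributions or the setting. A second algorithm improves the fairness regret and reward regret bounds of Chen et al.\ (2024) simultaneously, and a variant reduces their $d\sqrt T$ penalty for reward-dependent delays to a penalty additive in the delay $d$. We also prove lower bounds on reward regret and show that adapting to the setting, which is free for fairness, is impossible once reward is included.
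\end{abstract}

\section{Introduction}

A crowdsourcing platform that hands out $L$ tasks per round among $K$ workers may want each worker's share to be proportional to a merit determined by the quality of their work. The qualities must be learned from evaluations, which can arrive late or never. Evaluation times vary between workers, and good work may take longer to confirm than bad work.

Chen, Cai, Chen, Zhang and Lui~\cite{chen} model this as a combinatorial multi-armed bandit (CMAB) with merit-based fairness and unrestricted delays. Let $\gamma$ be the Lipschitz constant of the merit function divided by its minimum, and let $d=d^*(q)$ be the largest $q$-quantile of an arm's delay. When delays are independent of rewards, their main theorem bounds the fairness regret and the reward regret over $T$ rounds by
\[
\tO\big(\gamma KL\sqrt T/q+\gamma L^2d\big)\quad\text{and}\quad \tO\big(K\sqrt T/q+Ld\big).
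\]
They treat reward-dependent delays with separate algorithms. They leave two problems open: to prove matching lower bounds, and to find one algorithm for both settings.

\textbf{Main contributions.}
For fairness regret we solve both problems. We give a formula for the minimax value in terms of the $K$ delay distributions, and one algorithm, WFO-D, that attains it in both settings (Theorems~\ref{t:wfo}, \ref{t:frlow} and~\ref{t:dep}). Here and below, optimality is up to powers of $\log(2KT)$.

A second algorithm, WFS-D, improves both bounds of the main theorem of~\cite{chen} at once (Theorem~\ref{t:wfs}). Its variant OP-FS-D does the same for reward-dependent delays (Theorem~\ref{t:op}). Table~\ref{tab} gives the quantile forms of these results. For $L\le K/2$ the reward bounds are optimal uniformly over merit functions. For a fixed $\gamma\ge1$ they are within a factor $K/L$ of our lower bounds.

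Finally, we show that these guarantees cannot be merged. Arm-by-arm optimal fairness conflicts with our reward bound (Theorem~\ref{t:rrlow}). Fairness under reward-independent delays conflicts with reward under reward-dependent delays (Theorem~\ref{t:adapt}).

\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\toprule
Delays & Algorithm & Fairness regret & Reward regret\\
\midrule
Independent & \cite{chen} & $\gamma KL\sqrt T/q+\gamma L^2d$ & $K\sqrt T/q+Ld$\\
 & WFS-D & $\gamma\sqrt{KLT/q}+\min\{1,\gamma\}Ld$ & $\min\{\sqrt{KLT/q},\gamma K/q\}+Ld$\\
\midrule
Dependent & \cite{chen} & $\gamma KL\big((1-q)T+d\sqrt T\big)$ & $L(1-q)T+Kd\sqrt T$\\
 & OP-FS-D & $\gamma\sqrt{KLT}+\gamma L\big((1-q)T+d\big)$ & $\min\{\sqrt{KLT},\gamma K\}+L\big((1-q)T+d\big)$\\
\bottomrule
\end{tabular}
\caption{Bounds for any $q\in(0,1]$, without logarithmic factors; the third row is read with $d\ge1$. The appendix of~\cite{chen} displays $\sqrt{KLT/q}+K/q$ before simplifying it to $K\sqrt T/q$. Against that sharper form, the leading fairness term of WFS-D is still smaller by a factor $L$.}
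\label{tab}
\end{table}

\section{Related work}

\textbf{Delayed bandit.}
Joulani et al.~\cite{joulani} bound the cost of delay through its expectation, and Manegueu et al.~\cite{manegueu} allow heavy tails that vary across arms. Lancewicki et al.~\cite{lancewicki} introduce quantile bounds, general reward-dependent delays, and the optimistic-pessimistic intervals used in~\cite{chen} and in OP-FS-D. Schlisselberg et al.~\cite{schlisselberg} obtain a $\sqrt{T/q}$ term plus an additive quantile for linear bandits. Han~\cite{han} removes the dependence on the delay of the optimal arm under reward-dependent delays. None of these works has a fairness objective. Discarding the reports at the start of a phase goes back at least to the bridge periods of Pike-Burke et al.~\cite{pikeburke}, and Han~\cite{han} scores the second half of each block, as we do.

\textbf{Bandit with fairness constraints.}
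Joseph et al.~\cite{joseph} forbid favouring a worse arm, and Li et al.~\cite{li} impose minimum selection rates. Merit-proportional exposure in bandits and the two regret notions are due to Wang et al.~\cite{wang}. For $L=1$ and no delay, they use optimism to obtain fairness regret $\tO(\gamma\sqrt{KT})$ and reward regret $\tO(\sqrt{KT})$. Later work treats restless arms~\cite{sood} and full-bandit feedback~\cite{sharma}. The $T^{2/3}$ lower bound in~\cite{sharma} concerns Shapley values and does not involve delay. To our knowledge, the bounds of~\cite{chen} are the best available for the present problem.

\section{Fair CMAB with Arm-specific Feedback Delays}

Let $1\le L<K$. In round $t\in[T]$, arm $a\in[K]$ has a reward $R_{t,a}\in[0,1]$ with mean $\mu_a$ and a delay $D_{t,a}\in\{0,1,\dots\}\cup\{\infty\}$. The vectors $(R_{t,a},D_{t,a})_{a\in[K]}$ are i.i.d.\ over $t$. The learner chooses $\bm p_t\in[0,1]^K$ with $\sum_ap_{t,a}=L$ and draws a set $A_t$ of $L$ arms with these marginals, for example by dependent rounding~\cite{gandhi}. If $a\in A_t$, then $R_{t,a}$ is reported at the end of round $t+D_{t,a}$. For each round and arm, the learner sees only the number and the sum of the arriving reports. The algorithms of~\cite{chen} use the same information.

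Delays are \emph{reward-independent} if $R_{t,a}$ and $D_{t,a}$ are independent for each $a$. The \emph{reward-dependent} setting allows any joint distribution. Write
\[
F_a(t)=\Prob[D_{1,a}<t],\qquad \bar F_a=1-F_a,\qquad F=\min_aF_a,\qquad \bar F=1-F .
\]
Then $d^*(q)=\min\{d\ge0:F(d+1)\ge q\}$. We use the conventions $1/0=\infty$ and $\min\emptyset=\infty$, and set
\[
\pi=\frac LK,\qquad \rho=\frac{K-1}{L-1},\qquad \ell=L\Big(1-\frac1\rho\Big)=\frac{L(K-L)}{K-1}.
\]
Note that $\ell\le L\min\{1,\rho-1\}\le2\ell$.

\begin{assumption}\label{ass}
The known merit function $f$ on $[0,1]$ is $\gamma$-Lipschitz for some $\gamma>0$, with $\min f=1$ and $\max f\le\rho$.
\end{assumption}

These are the conditions of~\cite{chen} after dividing $f$ by its minimum. In their notation one may take $\gamma=M/\lambda$. We have $1\le f\le1+\Gamma$, where $\Gamma=\min\{\gamma,\rho-1\}$.

For $\bm h\in[1,\rho]^K$, each $Lh_a/\sum_{a'}h_{a'}$ is at most $1$. Hence the fair policy $p^*_a=Lf(\mu_a)/\sum_{a'}f(\mu_{a'})$ is feasible. Following~\cite{chen}, the fairness regret and the reward regret are
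\[
\FR=\sum_{t=1}^T\|\bm p_t-\bm p^*\|_1,\qquad \RR=\sum_{t=1}^T\langle\bm p^*-\bm p_t,\bm\mu\rangle_+ .
\]

We now define the rates. Let $x_a(t)=\gamma/\sqrt{\pi tF_a(t)}$, which is the statistical error in the merit of arm $a$ after about $t$ rounds of uniform play. Put
\[
v_a=\min\{\Gamma,x_a,x_a^{2/3}\},\qquad v^\circ_a=\min\{\Gamma,x_a\},\qquad b_a=\min\{\Gamma,\gamma\bar F_a\},
\]
\[
\epsilon(t)=\min\{1,(\pi tF(t))^{-1/2}\},\qquad \epsilon_0(t)=\min\{1,(\pi t)^{-1/2}\}.
\]
All of these are nonincreasing in $t$. For a family of functions $w=(w_a)$ and a function $\alpha$, let
\[
\Phi(w)=L\sum_{t=1}^T\min\Big\{1,\frac1K\sum_{a=1}^Kw_a(t)\Big\},\qquad
\Psi(\alpha)=\sum_{t=1}^TH(\alpha(t)),\qquad H(\zeta)=\zeta\min\{\ell,\gamma L\zeta\}.
\]
The notation $\tO$ hides only absolute constants and a fixed power of $\iota=4\log(2KT)$. Our algorithms know nothing about the delays. Our lower bounds hold even for algorithms that know $F_1,\dots,F_K$, and all their merit functions satisfy Assumption~\ref{ass}. The proofs are in Appendix~\ref{app}.

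\section{Algorithms and Lower Bounds for Reward-independent Delays}

All three algorithms follow the schedule in Algorithm~\ref{a:sched} and differ only in the target $\bm Q_j$. Keeping the policy constant within an epoch makes the reports in its second half nearly unbiased. Mixing with the previous policy stops late reports of earlier pulls from outnumbering the current ones.

\begin{algorithm}[ht]
\caption{Epoch schedule (stopped after round $T$)}\label{a:sched}
\begin{algorithmic}[1]
\STATE Set $n_j=3^j$, and $\hat\mu_{-1,a}=0$, $c_{-1,a}=1$ for all $a$
\FOR{$j=0,1,2,\dots$}
\STATE Compute a target $\bm Q_j$. Set $\bm P_j=\frac13\bm P_{j-1}+\frac23\bm Q_j$, with $\bm P_0=\bm Q_0$
\STATE Play $\bm p_t=\bm P_j$ in rounds $n_j,\dots,3n_j-1$, with fresh randomness in each round
\STATE Let $M_{j,a}$ count the reports of arm $a$ that arrive in the window $W_j=\{2n_j,\dots,3n_j-1\}$
\STATE Let $\hat\mu_{j,a}$ be their average ($0$ if there are none) and $c_{j,a}=\min\{1,\sqrt{\iota/M_{j,a}}\}$
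\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{WFO-D Algorithm}

\emph{Windowed Fair Optimism with Delays} (WFO-D) uses the target
\[
h_{j,a}=\min\{1+\Gamma,\ f(\hat\mu_{j-1,a})+\gamma c_{j-1,a}\},\qquad Q_{j,a}=\frac{Lh_{j,a}}{\sum_{a'}h_{j,a'}}.
\]
An arm that reports rarely keeps a large bonus and is therefore oversampled. The next two theorems show that this amount of oversampling is the right one.

\begin{theorem}\label{t:wfo}
Under reward-independent delays, WFO-D satisfies $\E[\FR]=\tO(\Phi(v))$.
\end{theorem}

\begin{theorem}\label{t:frlow}
Let $f_0(\mu)=1+\min\{\rho-1,\gamma(\mu-\frac12)_+\}$. For all $K,L,T,\gamma$, all $F_1,\dots,F_K$ and every algorithm, there is a reward-independent instance with these delay distributions and merit function $f_0$ on which
\[
\E[\FR]\ge\frac{\Phi(v)}{48(1+\log T)}.
\]
\end{theorem}

For example, let $L=1$ and $1\le\gamma\le K$. Suppose one arm reports immediately with probability $q$ and never otherwise, and the other arms have no delay. Then $\Phi(v)$ is of order
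\[
\min\{T,\gamma\sqrt{KT}\}+\min\Big\{\frac{\gamma T}K,\ \Big(\frac{\gamma T}K\Big)^{2/3}q^{-1/3},\ \gamma\sqrt{\frac T{Kq}}\Big\}.
\]
The $T^{2/3}$ expression is the smallest of the three when $K/(\gamma q)\le T\le\gamma^2K/q$. In this range the learner has to give the slow arm more than its fair share in order to learn that share.

\subsection{WFS-D Algorithm}

\emph{Windowed Fair Shares with Delays} (WFS-D) controls both regrets. It keeps intervals $I_{j,a}$, starting from $I_{0,a}=[0,1]$. After epoch $j$ it forms
\[
J_{j,a}=[\hat\mu_{j,a}-c_{j,a},\hat\mu_{j,a}+c_{j,a}]\cap[0,1].
\]
It sets $I_{j+1,a}=I_{j,a}\cap J_{j,a}$, or $I_{j+1,a}=J_{j,a}$ if the intersection is empty. The target $\bm Q_j$ is the output of Algorithm~\ref{a:shares} on $(I_{j,a})_a$.

\begin{algorithm}[ht]
\caption{Fair shares for intervals $I_a=[l_a,u_a]$}\label{a:shares}
\begin{algorithmic}[1]
\STATE Set $g_a=\min_{I_a}f$, $h_a=\max_{I_a}f$, $s_a=Lg_a/\sum_{a'}h_{a'}$ and $m=L-\sum_as_a$
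\STATE Set $y_a=m-\sum_{a':\,l_{a'}>u_a}(1-s_{a'})$
\STATE Set $Q_a=\min\{1,s_a+(y_a)_+/K\}$\label{l:floor}
\STATE In decreasing order of $l_a$, raise each $Q_a$ up to $1$, stopping when $\sum_aQ_a=L$\label{l:greedy}
\end{algorithmic}
\end{algorithm}

Each arm first receives a share $s_a$ to which it is certainly entitled, leaving a surplus $m$. The \emph{room} $y_a$ is the surplus that would remain after filling all arms certainly better than $a$. Line~\ref{l:floor} explores in proportion to the room, which is a graded form of action elimination~\cite{evendar}. It spends at most $m$ because $y_a\le m$, so the procedure is well defined. It needs only one-dimensional extrema of $f$ and sorting.

\begin{theorem}\label{t:wfs}
Under reward-independent delays, WFS-D satisfies $\E[\FR]=\tO(\Phi(v^\circ))$ and $\E[\RR]=\tO(\Psi(\epsilon))$. In particular, for every $q\in(0,1]$,
\begin{align*}
\E[\FR]&=\tO\big(\gamma\sqrt{KLT/q}+\min\{\ell,\gamma L\}\,d^*(q)\big),\\
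\E[\RR]&=\tO\big(\min\{\sqrt{KLT/q},\ \gamma K/q\}+\ell\,d^*(q)\big).
\end{align*}
\end{theorem}

If all arms have the same delay distribution, then $\Phi(v^\circ)=\Phi(v)$. Thus WFS-D has optimal fairness regret in the worst case over instances with any given quantile function $d^*$, which is the parametrization of~\cite{chen}. In general $\Phi(v^\circ)\le\max\{1,\Gamma^{1/3}\}\Phi(v)$.

\begin{theorem}\label{t:rrlow}
Consider reward-independent delays.
\begin{enumerate}
\item[(a)] Let $L\le K/2$ and $\gamma\ge1$, and let all arms have an arbitrary common delay distribution $F$. There is a merit function for which every algorithm has, on some instance,
\[
\E[\RR]=\Omega\bigg(\frac1{1+\log T}\sum_{t=1}^T\min\Big\{L\epsilon(t),\frac{\gamma L}{tF(t)}\Big\}\bigg).
\]
\item[(b)] Let $L=1$, $K\ge12$, $\gamma=K^3$ and $T=K^9$. There are a merit function and delay distributions with $\Phi(v)=O(T/K^{1/3})$ and $\Psi(\epsilon)=O(T/K^2)$ for which every algorithm has, on some instance, $\E[\FR]\ge T/48$ or $\E[\RR]\ge T/K$.
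\end{enumerate}
\end{theorem}

Since $\Psi(\epsilon)\le\sum_t\min\{L\epsilon(t),\gamma K/(tF(t))\}$, part (a) matches Theorem~\ref{t:wfs} when $L=\Theta(K)$ or $\gamma\ge\sqrt{KT/L}$. It is always within a factor $K/L$. Part (b) shows that no algorithm has both the fairness guarantee of WFO-D and the reward guarantee of WFS-D.

\section{Algorithms and Lower Bounds for Reward-dependent Delays}

\subsection{WFO-D and WFS-D without Modification}

When delays depend on rewards, the outcomes with delay at least $t$ can shift $\mu_a$ by an amount of order $\bar F_a(t)$ that is invisible until round $t$. For fairness this is the only additional cost, and the algorithms need not be told about it.

\begin{theorem}\label{t:dep}
Under reward-dependent delays, WFO-D satisfies $\E[\FR]=\tO(\Phi(v+b))$ and WFS-D satisfies $\E[\FR]=\tO(\Phi(v^\circ+b))$. For every $q\in(0,1]$, both bounds are
\[
\tO\big(\gamma\sqrt{KLT}+\gamma L(1-q)T+\min\{\ell,\gamma L\}\,d^*(q)\big).
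\]
Conversely, for all $K,L,T,\gamma$, all $F_1,\dots,F_K$ and every algorithm, some instance with these delay distributions and merit function $f_0$ has $\E[\FR]\ge\Phi(v+b)/(96(1+\log T))$.
\end{theorem}

\subsection{OP-FS-D Algorithm}

Our reward analysis needs intervals that contain the true means. At the end of epoch $j$, let $N$ be the total number of pulls of arm $a$, let $U$ be the number still unreported, and let $S$ be the sum of its reported rewards. \emph{Optimistic-Pessimistic Fair Shares with Delays} (OP-FS-D) is WFS-D with $J_{j,a}$ replaced by the interval of~\cite{lancewicki},
\[
J^\pm_{j,a}=\Big[\frac SN-\sqrt{\frac\iota N},\ \frac{S+U}N+\sqrt{\frac\iota N}\Big]\cap[0,1],
\]
which is $[0,1]$ if $N=0$.

\begin{theorem}\label{t:op}
Under reward-dependent delays, OP-FS-D satisfies
\[
\E[\FR]=\tO\Big(\gamma\sqrt{KLT}+\gamma L\sum_{t=1}^T\bar F(t)\Big),\qquad
\E[\RR]=\tO\big(\Psi(\epsilon_0)+\Psi(\bar F)\big).
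\]
These imply the last row of Table~\ref{tab}. Conversely, for all $K,L,T,\gamma$ and every common delay distribution $F$, there is a merit function for which every algorithm has $\E[\RR]\ge\Psi(\bar F)/(48(1+\log T))$ on some instance.
\end{theorem}

The term $\Psi(\epsilon_0)$ is at most $\Psi(\epsilon)$, so the discussion after Theorem~\ref{t:rrlow} applies to it. Our last result shows that the reward bound requires knowing the setting.

\begin{theorem}\label{t:adapt}
Let every delay be $\infty$ with probability $\delta\in(0,1)$ and $0$ otherwise. For all $K,L,\gamma$ there are a merit function, a reward-independent instance $\mathcal I$ and a reward-dependent instance $\mathcal I'$ such that every algorithm satisfies
\[
\E_{\mathcal I}[\FR]+\E_{\mathcal I'}[\RR]\ge\tfrac1{27}\,T\min\{\ell,\gamma L\delta\}.
\]
\end{theorem}

Fix $K$ and $L$ and take $\gamma=1/\delta=T^{1/4}$. Then WFS-D makes the first term $\tO(T^{3/4})$ and OP-FS-D makes the second $\tO(T^{3/4})$, but their sum is $\Omega(T)$ for any single algorithm. In particular, no algorithm attains all four bounds of~\cite{chen} in Table~\ref{tab}.

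\section{Conclusion \& Future Work}

Up to logarithmic factors, the minimax fairness regret is $\Phi(v)$ under reward-independent delays and $\Phi(v+b)$ under reward-dependent delays, and one algorithm attains both. We have not optimized the logarithmic factors, which are larger than those in~\cite{chen}. The reward regret is not completely determined. For fixed $\gamma$, a factor of up to $K/L$ separates our bounds on its statistical term, and Theorem~\ref{t:rrlow}(a) does not cover $L>K/2$ or $\gamma<1$. It also remains to find the exact trade-off behind Theorem~\ref{t:rrlow}(b).

\appendix
\section{Proofs of the Theorems}\label{app}

\subsection{Lemmas for the Upper Bounds}

There are at most $\min\{T,\iota\}$ epochs. The mixing rule gives $n_jP_{j,a}\ge n_{j-1}P_{j-1,a}$. Hence, for each completed epoch $j$,
\begin{equation}\label{e:mix}
P_{j,a}\ge\tfrac23Q_{j,a},\qquad \sum_{s<3n_j}p_{s,a}\le2\iota\,n_jP_{j,a}.
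\end{equation}

Let $\mathcal F_s$ be generated by all actions, rewards and delays of rounds $1,\dots,s$, whether observed or not. We use three standard inequalities for adapted variables $X_s$, where $s$ runs over a fixed range in $[T]$. Each fails with probability at most $2e^{-\iota}$.
\begin{enumerate}
\item[(C1)] If $X_s\in[0,1]$ and $V=\sum_s\E[X_s\mid\mathcal F_{s-1}]$, then $V/2-\iota\le\sum_sX_s\le2V+\iota$. This is Markov's inequality for the supermartingales $\exp(\sum X_s-2V)$ and $\exp(V/2-\sum X_s)$.
\item[(C2)] If $X_s\in\{0,1\}$, $\E[R_{s,a}\mid\mathcal F_{s-1},X_s]=\mu_a$ and $N=\sum_sX_s$, then $|\sum_sX_s(R_{s,a}-\mu_a)|\le\sqrt{\iota N}$. Indeed, $\exp(\lambda\sum X_s(R_{s,a}-\mu_a)-\lambda^2N/8)$ is a supermartingale by Hoeffding's lemma. Taking $\lambda=\pm4\sqrt{\iota/i}$ shows that failure with $N=i$ has probability at most $2e^{-2\iota}$. Now sum over $i\le T$.
\item[(C3)] If the $X_s\in[-1,1]$ are independent and $\sum_s\E X_s^2\le V$, then $|\sum_s(X_s-\E X_s)|\le\sqrt{2V\iota}+2\iota$. This is Bernstein's inequality.
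\end{enumerate}
Define $\kappa_{j,a}=n_jP_{j,a}F_a(n_j)$ and the nonincreasing function $B(t)=\frac1t\sum_{i=1}^t\bar F(i)$.

\begin{lemma}\label{l:conc}
For each of the three algorithms there is an event $\mathcal G$ of probability at least $1-1/T$ on which the following hold for every arm $a$ and completed epoch $j$, with $\kappa=\kappa_{j,a}$.
\begin{enumerate}
\item[(a)] $c_{j,a}\le2\sqrt{\iota/\kappa}$ and $c_{j-1,a}\ge\frac13\min\{1,\kappa^{-1/2}\}$.
\item[(b)] If delays are reward-independent, $|\hat\mu_{j,a}-\mu_a|\le c_{j,a}$.
\item[(c)] $|\hat\mu_{j,a}-\mu_a|\le12\sqrt{\iota/\kappa}+40\iota\bar F_a(n_j)$.
\item[(d)] $\mu_a\in J^\pm_{j,a}$ and $|J^\pm_{j,a}|\le6\sqrt{\iota/(n_jQ_{j,a})}+8B(n_j)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We apply (C1)--(C3) at most eight times per pair $(j,a)$, so the total failure probability is at most $16KTe^{-\iota}\le1/T$. Write $n=n_j$ and $P=P_{j,a}$. Call a report in $W_j$ \emph{prompt} if its delay is below $n$, and \emph{late} otherwise. For $t\in W_j$ and $0\le i<n$, round $t-i$ lies in epoch $j$. So, given $\mathcal F_{n-1}$, the expected number of prompt reports is exactly $\kappa$.

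(a) If $\kappa\ge4\iota$, then (C1) gives $M_{j,a}\ge\kappa/4$. Otherwise the first claim follows from $c_{j,a}\le1$. The second claim is trivial for $j=0$. For $j\ge1$, each report in $W_{j-1}$ comes from a pull before round $n$ with delay below $n$. By (C1) and~\eqref{e:mix}, $M_{j-1,a}\le4\iota\kappa+\iota\le5\iota\max\{1,\kappa\}$, which gives the claim.

(b) Apply (C2) to $X_s=\mathbf 1\{a\in A_s,\ s+D_{s,a}\in W_j\}$, and use $|\hat\mu_{j,a}-\mu_a|\le1$.

(c) The claim is trivial unless $\kappa\ge4\iota$ and $\bar F_a(n)\le\frac12$, and then $nP\le2\kappa$. Given $\mathcal F_{n-1}$, the sum of $R_{s,a}-\mu_a$ over the prompt reports is a sum of independent terms indexed by the pull round $s$. Its mean is
\[
nP\,\E[(R_{1,a}-\mu_a)\mathbf 1\{D_{1,a}<n\}]=-nP\,\E[(R_{1,a}-\mu_a)\mathbf 1\{D_{1,a}\ge n\}],
\]
which has absolute value at most $nP\bar F_a(n)$, and (C3) applies with $V=\kappa$. Each late report comes from a pull before round $3n$ with delay at least $n$. By (C1) and~\eqref{e:mix}, there are at most $4\iota nP\bar F_a(n)+\iota$ such pulls. Therefore
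\[
M_{j,a}|\hat\mu_{j,a}-\mu_a|\le5\iota nP\bar F_a(n)+\sqrt{2\kappa\iota}+3\iota\le10\iota\kappa\bar F_a(n)+3\sqrt{\kappa\iota}.
\]
Divide by $M_{j,a}\ge\kappa/4$.

(d) The average of all $N$ generated rewards lies in $[S/N,(S+U)/N]$. So (C2) with $X_s=\mathbf 1\{a\in A_s\}$ gives $\mu_a\in J^\pm_{j,a}$. Let $\Sigma=\sum_{s<3n}p_{s,a}\ge nQ_{j,a}$. The length bound is trivial if $\Sigma<4\iota$. Otherwise $N\ge\Sigma/4$ by (C1).

A pull in round $s$ is unreported with probability at most $\bar F(3n-s)$. For $s<n$ this is at most $B(n)$. Over epoch $j$, where $p_{s,a}$ is constant, its average is $B(2n)\le B(n)$. Thus (C1) gives $U\le2B(n)\Sigma+\iota$, and
\[
|J^\pm_{j,a}|\le4\sqrt{\iota/\Sigma}+8B(n)+4\iota/\Sigma\le6\sqrt{\iota/\Sigma}+8B(n).\qedhere
\]
\end{proof}

Each algorithm has numbers $1\le g_{j,a}\le h_{j,a}\le1+\Gamma$ with $Q_{j,a}\ge Lg_{j,a}/\sum_{a'}h_{j,a'}$, where $g=h$ for WFO-D. Put
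\[
z_j=\frac1K\sum_ah_{j,a},\qquad z^*=\frac1K\sum_af(\mu_a),\qquad e_{j,a}=\max\{|g_{j,a}-f(\mu_a)|,|h_{j,a}-f(\mu_a)|\}\le\Gamma,
\]
and let $\bar e_j=\frac1K\sum_ae_{j,a}$. Then $z_j,z^*\ge1$ and
\begin{equation}\label{e:basic}
Q_{j,a}\ge\pi/z_j,\qquad z_j\le z^*+\bar e_j,\qquad \|\bm Q_j-\bm p^*\|_1\le\min\{2L,\ 4L\bar e_j/z^*\}.
\end{equation}
For the last inequality, note that $Q_{j,a}$ and $p^*_a$ are both at least $\pi(f(\mu_a)-e_{j,a})/(z^*+\bar e_j)$. These numbers sum to $L(z^*-\bar e_j)/(z^*+\bar e_j)$, and $\|\bm Q_j-\bm p^*\|_1=2L-2\sum_a\min\{Q_{j,a},p^*_a\}$.

An overestimated normalizer $z_j$ reduces the sampling rates. The next lemma shows that it corrects itself within $k=\lceil\log_2\log_2(2T)\rceil$ epochs. Note that $3^k\le4\log_2^2(2T)$.

\begin{lemma}\label{l:norm}
Let $\eta$ be nonincreasing on $[T]$ with $\eta\ge\min\{2,\Gamma/\sqrt T\}$. Suppose $\bar e_{j+1}\le\eta(n_j)\sqrt{z_j}$ for every completed epoch $j$. Then, for every completed epoch $j\ge k$, the inequality $\eta(n_{j-k})\le1$ implies $z_j\le8z^*$, and in all cases
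\[
\|\bm Q_{j+1}-\bm p^*\|_1\le12L\min\{1,\eta(n_{j-k})\}.
\]
\end{lemma}

\begin{proof}
If $\eta(n_{j-k})>1$, use the bound $2L$. Otherwise $\Gamma\le\sqrt T$, so $\zeta_i=\max\{1,z_i/z^*\}\le2T$. For $j-k\le i<j$, \eqref{e:basic} gives $\zeta_{i+1}\le1+\sqrt{\zeta_i}\le2\sqrt{\zeta_i}$, that is, $\zeta_{i+1}/4\le\sqrt{\zeta_i/4}$. Hence $\zeta_j/4\le(2T)^{2^{-k}}\le2$. By~\eqref{e:basic}, the distance is at most $4L\eta(n_j)\sqrt{8z^*}/z^*\le12L\eta(n_{j-k})$.
\end{proof}

\begin{lemma}\label{l:sum}
Let $\mathcal R(\bm p)$ be $\|\bm p-\bm p^*\|_1$ or $\langle\bm p^*-\bm p,\bm\mu\rangle_+$. Let $C\ge1$, and let $\phi\ge0$ be nonincreasing with $\phi(1)\ge\frac L2\min\{1,\Gamma\}$. Suppose that on $\mathcal G$ we have $\mathcal R(\bm Q_{j+1})\le C\phi(n_{j-k})$ for every completed epoch $j\ge k$. Then $\E\sum_t\mathcal R(\bm p_t)=\tO(C\sum_{t=1}^T\phi(t))$.
\end{lemma}

\begin{proof}
By~\eqref{e:basic}, every target has $\mathcal R\le4L\min\{1,\Gamma\}\le8\phi(1)$. Since $\mathcal R$ is convex, the same holds for every played vector. So the complement of $\mathcal G$ contributes at most $8\phi(1)$. On $\mathcal G$, every epoch $i$ satisfies
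\[
n_i\mathcal R(\bm Q_i)\le8C\,3^{k+1}\max_{\tau\le T}\tau\phi(\tau)\le8C\,3^{k+1}\sum_t\phi(t).
\]
Convexity and induction give $n_j\mathcal R(\bm P_j)\le\sum_{i\le j}n_i\mathcal R(\bm Q_i)$. Epoch $j$ has at most $2n_j$ rounds, so the total on $\mathcal G$ is at most $16C\iota^23^{k+1}\sum_t\phi(t)$.
\end{proof}

\subsection{Proof of Theorem~\ref{t:wfo}}

We prove a statement that also covers WFS-D and reward-dependent delays.

\begin{lemma}\label{l:fair}
Let $w=v$ for WFO-D and $w=v^\circ$ for WFS-D. If delays are reward-dependent, add $b$ to $w$. Then $\E[\FR]=\tO(\Phi(w))$.
\end{lemma}

\begin{proof}
Work on $\mathcal G$. Fix a completed epoch $j$ and an arm $a$. Let $x=x_a(n_j)$ and $\xi=\min\{\Gamma,\gamma/\sqrt{\kappa_{j,a}}\}$. For WFS-D we always have $I_{j+1,a}\subseteq J_{j,a}$. So for both algorithms, the Lipschitz property and Lemma~\ref{l:conc} give
\[
e_{j+1,a}\le\min\{\Gamma,\gamma(|\hat\mu_{j,a}-\mu_a|+c_{j,a})\}\le14\sqrt\iota\,\xi+40\iota\,b_a(n_j).
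\]
By Lemma~\ref{l:conc}(b), the last term can be dropped if delays are reward-independent.

By~\eqref{e:mix}, $\xi^2\le\frac32x^2\pi/Q_{j,a}$. With~\eqref{e:basic} this gives $\xi\le2\sqrt{z_j}\,v_a^\circ(n_j)$.

For WFO-D we also have $Q_{j,a}=\pi h_{j,a}/z_j$. Lemma~\ref{l:conc}(a) and $\Gamma\le\gamma$ give $h_{j,a}\ge\min\{\Gamma,\gamma c_{j-1,a}\}\ge\xi/3$. Hence $\xi^3\le\frac92z_jx^2$, and so $\xi\le2\sqrt{z_j}\,v_a(n_j)$.

In all cases $\bar e_{j+1}\le40\iota\,\bar w(n_j)\sqrt{z_j}$, where $\bar w=\frac1K\sum_aw_a$. Since $x_a(t)\ge\Gamma/\sqrt t$, we have $\bar w(t)\ge\min\{1,\Gamma/\sqrt t\}$. Apply Lemma~\ref{l:norm} with $\eta=40\iota\bar w$, and then Lemma~\ref{l:sum} with $\phi=L\min\{1,\bar w\}$ and $C=480\iota$.
\end{proof}

\subsection{Proof of Theorem~\ref{t:frlow}}\label{s:low}

The proof adapts Assouad's method; see~\cite{tsybakov} for this method and for the divergence inequalities used below. In all lower bounds the arms are independent. We use four facts.

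\begin{enumerate}
\item[(L1)] Let two reward-independent instances differ only in arm $a$, whose rewards are Bernoulli with means $\frac12$ and $\frac12+\Delta$, where $0\le\Delta\le\frac14$. Let $\Prob_0$ and $\Prob_1$ be the laws of $(\bm p_1,\dots,\bm p_n)$, where $n\le\tau$. Then
\[
\KL(\Prob_0\|\Prob_1)\le3\Delta^2F_a(\tau)\,\E_0\sum_{t<n}p_{t,a}.
\]
To see this, record each pull before round $n$ with its delay, and with its reward if the delay is below $\tau$. This record and the internal randomness determine $\bm p_1,\dots,\bm p_n$. Apply data processing and the chain rule, with the Bernoulli divergence $-\frac12\log(1-4\Delta^2)\le3\Delta^2$.
\item[(L2)] If $\KL(\Prob_0\|\Prob_1)\le\frac12$, $X_0,X_1\ge0$ and $X_0+X_1\ge\zeta$, then $\E_0X_0+\E_1X_1\ge\zeta/2$. Indeed, the total variation distance is at most $\frac12$ by Pinsker's inequality.
\item[(L3)] Raise the merit of arm $a$ from $1$ to $1+\sigma$. Let $Z$ be the new total merit and $Z'\ge1$ the total merit of the other arms. Then $p^*_a$ increases by $L\sigma Z'/(Z(Z'+1))\ge L\sigma/(2Z)$.
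\item[(L4)] For $\phi\ge0$, we have $\sum_{t\le T}\phi(t)\le(1+\log T)\max_{\tau\le T}\tau\phi(\tau)$.
\end{enumerate}

Fix $\tau\le T$. Choose $0\le\sigma_a\le v_a(\tau)/4$ with $\sum_a\sigma_a=\frac14\min\{K,\sum_av_a(\tau)\}$. For $\bm\theta\in\{0,1\}^K$, give arm $a$ Bernoulli rewards with mean $\frac12+\theta_a\sigma_a/\gamma$, independent of its delays. Its merit under $f_0$ is $1+\theta_a\sigma_a$, and the total merit lies in $[K,5K/4]$.

Fix $a$ and the other coordinates of $\bm\theta$. For $i\in\{0,1\}$, let $p^{(i)}$ be the fair share of arm $a$ when $\theta_a=i$, and let $X_i=\sum_{t\le\tau}|p_{t,a}-p^{(i)}|$. Then $p^{(0)}\le\pi$, and (L3) gives $X_0+X_1\ge\tau\pi\sigma_a/3$. We claim that
\begin{equation}\label{e:pair}
\E_0X_0+\E_1X_1\ge\tau\pi\sigma_a/6.
\end{equation}
This is clear if $\E_0X_0>\tau\pi\sigma_a$. Otherwise $\E_0\sum_{t\le\tau}p_{t,a}\le\tau\pi(1+\sigma_a)$, and (L1) gives
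\[
\KL(\Prob_0\|\Prob_1)\le\frac{3(\sigma_a^2+\sigma_a^3)}{x_a(\tau)^2}\le\frac3{16}+\frac3{64}<\frac12 .
\]
So~\eqref{e:pair} follows from (L2). Average over uniform $\bm\theta$ and sum over $a$. Some instance then has
\[
\E[\FR]\ge\frac{\tau\pi}{12}\sum_a\sigma_a=\frac{\tau L}{48}\min\Big\{1,\frac1K\sum_av_a(\tau)\Big\}.
\]
Now apply (L4).\qed

\subsection{Proof of Theorem~\ref{t:wfs}}

Lemma~\ref{l:fair} gives the fairness bound. The reward bound rests on two lemmas about Algorithm~\ref{a:shares}.

\begin{lemma}\label{l:shares}
Suppose $\mu_a\in I_a$ for all $a$. Let $\omega\ge0$ be nonincreasing, and suppose that for each $y\in(0,m)$, every arm with $y_a\ge y$ has $|I_a|\le\omega(y)$. Then $\langle\bm p^*-\bm Q,\bm\mu\rangle\le2\int_0^m\omega(y)\,dy$.
\end{lemma}

\begin{proof}
The vectors $\bm r=\bm Q-\bm s$ and $\bm r^*=\bm p^*-\bm s$ have total mass $m$ and coordinates in $[0,1-s_a]$. For a set $S$ of arms let $\mathrm{cap}(S)=\sum_{a\in S}(1-s_a)$, so that $\mathrm{cap}([K])\ge m$.

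Fix $y\in(0,m)$. Let $\vartheta$ be the largest of the means for which $S=\{a:\mu_a\ge\vartheta\}$ has $\mathrm{cap}(S)\ge m-y$. Then $S'=\{a:\mu_a>\vartheta\}$ has $\mathrm{cap}(S')<m-y$. If $a\in S$ and $l_{a'}>u_a$, then $a'\in S'$. So every $a\in S$ has $y_a>y$, and hence $l_a\ge\vartheta-\omega(y)$.

Call an arm \emph{poor} if its mean is below $\vartheta-2\omega(y)$. A poor arm with $y_a>y$ would have $u_a<\vartheta-\omega(y)\le l_{a'}$ for all $a'\in S$. This would force $y_a\le m-\mathrm{cap}(S)\le y$, a contradiction. So Line~\ref{l:floor} gives the poor arms a total surplus of at most $y$. If Line~\ref{l:greedy} raises a poor arm, it has already filled all of $S$, which leaves at most $m-\mathrm{cap}(S)\le y$ outside $S$. In either case $\bm r$ has mass at most $y$ on poor arms. Also, $\bm r^*$ has mass less than $m-y$ on $S'$.

Lay the arms along $[0,m]$ in increasing order of mean, once with lengths $r_a$ and once with lengths $r^*_a$. For almost every $y$, the arm covering $y$ has mean at least $\vartheta-2\omega(y)$ in the first layout and at most $\vartheta$ in the second. Integrate the difference over $y$.
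\end{proof}

\begin{lemma}\label{l:reward}
Let $C\ge1$, and let $\alpha$ be nonincreasing with $\alpha(t)\ge t^{-1/2}$. Suppose the targets come from Algorithm~\ref{a:shares} and that on $\mathcal G$, for all arms $a$ and completed epochs $j$,
\[
\mu_a\in I_{j+1,a}\subseteq I_{j,a},\qquad |I_{j+1,a}|\le C\alpha(n_j)\max\Big\{1,\sqrt{\pi/Q_{j,a}}\Big\}.
\]
Then $\E[\FR]=\tO(C\gamma L\sum_t\alpha(t))$ and $\E[\RR]=\tO(C^2\Psi(\alpha))$.
\end{lemma}

\begin{proof}
By~\eqref{e:basic}, every $I_{j+1,a}$ has length at most $\bar\omega=C\alpha(n_j)\sqrt{z_j}$. So Lemma~\ref{l:norm} applies with $\eta=C\gamma\alpha$, and Lemma~\ref{l:sum} with $\phi=\gamma L\alpha$ gives the fairness bound. We bound $\mathcal R=\langle\bm p^*-\bm Q_{j+1},\bm\mu\rangle_+$ in two ways.

First, $\max f\le\rho$ implies $s_a\ge\pi/\rho$, and hence $m\le\ell$, in every epoch. Write the room as
\[
y_a=L-\sum_{a':\,l_{a'}>u_a}1-\sum_{a':\,l_{a'}\le u_a}s_{a'}.
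\]
As the intervals shrink, the shares $s_{a'}\le1$ increase and the index set of the first sum grows. So rooms never increase. An arm with room at least $y\in(0,\ell]$ in epoch $j+1$ therefore had
\[
Q_{j,a}\ge\min\{1,\pi/\rho+y/K\}\ge\pi y/\ell,
\]
where we used $\pi/\rho+\ell/K=\pi$. Lemma~\ref{l:shares} with $\omega(y)=C\alpha(n_j)\sqrt{\ell/y}$ gives
\begin{equation}\label{e:first}
\mathcal R\le4C\ell\,\alpha(n_j).
\end{equation}

Second, $z_{j+1}\ge z^*$, so the surplus in epoch $j+1$ satisfies
\[
m=\frac\pi{z_{j+1}}\sum_a(h_{j+1,a}-g_{j+1,a})\le\frac{\gamma L\bar\omega}{z^*}.
\]
Lemma~\ref{l:shares} with $\omega\equiv\bar\omega$ gives $\mathcal R\le2C^2\gamma L\alpha(n_j)^2z_j/z^*$.

Let $j\ge k$. If $\eta(n_{j-k})\le1$, then $z_j\le8z^*$ and $\mathcal R\le16C^2\gamma L\alpha(n_{j-k})^2$. If $\eta(n_{j-k})>1$, the same bound follows on multiplying the right side of~\eqref{e:first} by $\eta(n_{j-k})$. Together with~\eqref{e:first}, this gives $\mathcal R\le16C^2H(\alpha(n_{j-k}))$. Since $H(\alpha(1))\ge\min\{\ell,\gamma L\}\ge\frac L2\min\{1,\Gamma\}$, Lemma~\ref{l:sum} completes the proof.
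\end{proof}

\proofpart{1}{Reward regret}
On $\mathcal G$, every $J_{j,a}$ contains $\mu_a$ by Lemma~\ref{l:conc}(b). So the intervals of WFS-D are nested and contain the means. By Lemma~\ref{l:conc}(a) and~\eqref{e:mix},
\[
|I_{j+1,a}|\le\min\Big\{1,4\sqrt{\iota/\kappa_{j,a}}\Big\}\le5\sqrt\iota\,\epsilon(n_j)\max\Big\{1,\sqrt{\pi/Q_{j,a}}\Big\}.
\]
Apply Lemma~\ref{l:reward} with $\alpha=\epsilon$.

\proofpart{2}{Quantile forms}
Since $v_a^\circ\le\min\{\rho-1,\gamma\epsilon\}$, we have $\Phi(v^\circ)\le\sum_t\min\{2\ell,\gamma L\epsilon(t)\}$. Each $t\le d^*(q)$ contributes at most $2\min\{\ell,\gamma L\}$ to this sum and at most $\ell$ to $\Psi(\epsilon)$. For $t>d^*(q)$ we have $F(t)\ge q$. The contributions are then at most $\gamma\sqrt{KL/(qt)}$ and $\min\{\sqrt{KL/(qt)},\gamma K/(qt)\}$, respectively. Sum over $t$.\qed

\subsection{Proof of Theorem~\ref{t:rrlow}}\label{s:rr}

\proofpart{1}{Proof of (a)}
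Consider the following prior, with parameters $\beta$, $\Delta$ and $\sigma\le\min\{\gamma\Delta,\rho-1\}$. Let $f(\mu)=1+\min\{\sigma,\gamma(\mu-\frac12)_+\}$, and let $\mu_a=\frac12+\theta_a\Delta$ with independent $\theta_a\sim\mathrm{Bernoulli}(\beta)$. Arm $a$ has merit $1+\theta_a\sigma$. Write $\E_{a,i}$ for expectation given $\theta_a=i$. Since $\bm p^*$ and $\bm p_t$ have the same sum, $\langle\bm p^*-\bm p_t,\bm\mu\rangle=\Delta\sum_a(p_a^*-p_{t,a})(\theta_a-\beta)$. Hence
\begin{equation}\label{e:bayes}
\E\langle\bm p^*-\bm p_t,\bm\mu\rangle=\Delta\beta(1-\beta)(\Lambda^*-\Lambda_t),
\end{equation}
where $\Lambda^*=\sum_a(\E_{a,1}-\E_{a,0})p^*_a$ and $\Lambda_t=\sum_a(\E_{a,1}-\E_{a,0})p_{t,a}$. By (L3) and Jensen's inequality, $\Lambda^*\ge L\sigma/3$ whenever the expected total merit given $\theta_a=1$ is at most $3K/2$.

Put $G(t)=tF(t)$ and $\psi(t)=L\min\{\epsilon(t),\gamma/G(t)\}$. First fix $\tau$ with $G(\tau)\le\gamma^2$, which implies $\psi(\tau)\ge L/\gamma$. Use Bernoulli rewards independent of the delays, and choose
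\[
\Delta=\frac{\psi(\tau)}{4L},\qquad\sigma=\min\Big\{\gamma\Delta,\frac K{4L}\Big\},\qquad\beta=\frac1{8\sigma},\qquad n=\Big\lceil\frac\tau{2000}\Big\rceil.
\]
Then $\Delta\le\frac14\le\sigma\le\rho-1$, $\beta\le\frac12$ and $\Delta^2G(\tau)\le\sigma/4$. The expected total merit given $\theta_a=1$ is at most $K+K/4+K/8$, so $\Lambda^*\ge L\sigma/3$.

Let $\mathcal K_a$ be the divergence of the law of $(\bm p_1,\dots,\bm p_n)$ given $\theta_a=0$ from its law given $\theta_a=1$. Since $\beta\le\frac12$, we have $\sum_a\E_{a,0}p_{t,a}\le2L$. By (L1) and convexity of the divergence,
\[
\sum_a\mathcal K_a\le6\Delta^2F(\tau)L(n-1)\le\tfrac3{4000}L\sigma .
\]
For a variable $X\in[0,1]$, the triangle inequality in $L^2$ gives
\[
\sqrt{\E_1X}\le\sqrt{\E_0X}+\Big(\int\big(\sqrt{d\Prob_1}-\sqrt{d\Prob_0}\big)^2\Big)^{1/2}\le\sqrt{\E_0X}+\sqrt{\KL(\Prob_0\|\Prob_1)}.
\]
Square this with $X=p_{t,a}$, sum over $a$, and use the Cauchy--Schwarz inequality and $2L\le8L\sigma$. For $t\le n$ we obtain
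\[
\Lambda_t\le2\Big(2L\sum_a\mathcal K_a\Big)^{1/2}+\sum_a\mathcal K_a\le\big(2\sqrt{0.006}+0.00075\big)L\sigma\le L\sigma/6 .
\]
By~\eqref{e:bayes}, each of the first $n$ rounds has expected reward regret at least $L\Delta/96$. So some instance has $\E[\RR]=\Omega(\tau\psi(\tau))$.

Now suppose $G(\tau)>\gamma^2$, and let $\tau_0\le\tau$ be the first time with this property. Then $\tau_0\ge2$, because $G(1)\le1\le\gamma^2$, and
\[
\tau\psi(\tau)\le\gamma L/F(\tau_0)<L\tau_0/\gamma\le2(\tau_0-1)\psi(\tau_0-1).
\]
The first case therefore gives $\Omega(\max_\tau\tau\psi(\tau))$, and (L4) finishes the proof.

\proofpart{2}{Proof of (b)}
Arm $1$ has delay $0$ with probability $K^{-4}$ and delay $\infty$ otherwise. The other arms have delay $0$ and reward $1$. Then $x_1(t)=K\sqrt{T/t}$, and $x_a(t)=K^{-1}\sqrt{T/t}$ for $a>1$. Hence
\[
\Phi(v)\le\sum_t\big(x_1(t)^{2/3}/K+x_2(t)\big)=O(T/K^{1/3}),\qquad\Psi(\epsilon)\le\sum_t\epsilon(t)\le2T/K^2 .
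\]
Let $\Delta=1/(5K^2)$ and $f(\mu)=1+\gamma(\Delta-|\mu-\frac12-\Delta|)_+$. In instance $i\in\{0,1\}$, arm $1$ has Bernoulli rewards with mean $\frac12+i\Delta$. Its fair share is $1/K\le\frac1{12}$ in instance $0$ and $(1+K/5)/(6K/5)\ge\frac16$ in instance $1$.

In instance $0$ we have $\RR\ge\frac12\sum_t(p_{t,1}-1/K)$. If $\E_0[\RR]<T/K$, then $\E_0\sum_tp_{t,1}\le3T/K$, and (L1) gives $\KL(\Prob_0\|\Prob_1)\le9/25$. By (L2), $\E_0[\FR]+\E_1[\FR]\ge T/24$.\qed

\subsection{Proof of Theorem~\ref{t:dep}}\label{s:dep}

\proofpart{1}{Upper bounds}
The first two bounds are in Lemma~\ref{l:fair}. Splitting into the cases $F\ge\frac12$ and $F<\frac12$ shows that $\epsilon\le\sqrt2\,\epsilon_0+2\bar F$. Consequently
\[
\Phi(v+b)\le\Phi(v^\circ+b)=O\Big(\gamma\sqrt{KLT}+\sum_t\min\{\ell,\gamma L\bar F(t)\}\Big).
\]
The quantile form follows because $\bar F(t)\le1-q$ for $t>d^*(q)$.

\proofpart{2}{Lower bound}
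As in~\cite{manegueu,lancewicki}, we hide the perturbation in outcomes that are not yet reported. For $0\le\Delta\le\bar F_a(\tau)/2$, a \emph{hidden shift} by $\Delta$ gives arm $a$ a $\mathrm{Bernoulli}(\frac12)$ reward when its delay is below $\tau$, and a $\mathrm{Bernoulli}(\frac12+\Delta/\bar F_a(\tau))$ reward otherwise. No shift is made if $\bar F_a(\tau)=0$. The mean becomes $\frac12+\Delta$, while the law of $(\bm p_1,\dots,\bm p_\tau)$ does not depend on $\Delta$.

Repeat Section~\ref{s:low} with $b_a$ in place of $v_a$, using hidden shifts by $\theta_a\sigma_a/\gamma\le\bar F_a(\tau)/4$. All divergences are zero, so~\eqref{e:pair} follows from (L2). This gives the lower bound $\Phi(b)/(48(1+\log T))$. The instances of Theorem~\ref{t:frlow} are also admissible, and $\Phi(v+b)\le\Phi(v)+\Phi(b)$.\qed

\subsection{Proof of Theorem~\ref{t:op}}

\proofpart{1}{Upper bounds}
By Lemma~\ref{l:conc}(d) and $|I_{j+1,a}|\le1$, Lemma~\ref{l:reward} applies with $\alpha=\epsilon_0+B$ and $C=8\sqrt\iota$. The fairness bound follows from $L\sum_t\epsilon_0(t)\le2\sqrt{KLT}$ and $\sum_tB(t)\le(1+\log T)\sum_t\bar F(t)$.

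Since $H$ is increasing and $H(2\zeta)\le4H(\zeta)$, we have $\Psi(\alpha)\le4\Psi(\epsilon_0)+4\Psi(B)$. The function $\hat H(\zeta)=\int_0^\zeta\min\{\ell,\gamma Lu\}\,du$ is convex, and $\hat H\le H\le2\hat H$. Jensen's inequality gives
\[
\Psi(B)\le2\sum_{t=1}^T\frac1t\sum_{i=1}^tH(\bar F(i))\le2(1+\log T)\Psi(\bar F).
\]
This proves the reward bound. For the table, use $\Psi(\epsilon_0)=\tO(\min\{\sqrt{KLT},\gamma K\})$, $\Psi(\bar F)\le L\sum_t\bar F(t)$ and $\sum_t\bar F(t)\le d^*(q)+(1-q)T$.

\proofpart{2}{Lower bound}
Fix $\tau\le T$. Use the prior of Section~\ref{s:rr} with $\beta=\frac12$, $\Delta=\bar F(\tau)/2$ and $\sigma=\min\{\gamma\Delta,\rho-1,\frac12\}$, realized by the hidden shifts of Section~\ref{s:dep}. The total merit is at most $3K/2$, so $\Lambda^*\ge L\sigma/3$. For $t\le\tau$ we have $\Lambda_t=0$. Since $L\sigma\ge\frac12\min\{\ell,\gamma L\bar F(\tau)\}$, \eqref{e:bayes} shows that some instance has
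\[
\E[\RR]\ge\tau\Delta L\sigma/12\ge\tau H(\bar F(\tau))/48.
\]
Apply (L4).\qed

\subsection{Proof of Theorem~\ref{t:adapt}}

Let $\sigma=\min\{1,\rho-1,\gamma\delta/2\}$, $f(\mu)=1+\min\{\sigma,\gamma(\mu-\frac12)_+\}$ and $K'=\lfloor K/2\rfloor$. In $\mathcal I$, the first $K'$ arms have $\mathrm{Bernoulli}(\frac12)$ rewards independent of their delays, and the other arms have reward $0$. The instance $\mathcal I'$ is the same, except that the first $K'$ arms have reward $1$ whenever their delay is infinite. The observations have the same law in both instances.

In $\mathcal I$ all merits equal $1$, so the first $K'$ arms have total fair share $\pi K'$. In $\mathcal I'$ they have mean $(1+\delta)/2$ and merit $1+\sigma$, and their total fair share is larger by
\[
\frac{L\sigma K'(K-K')}{K(K+K'\sigma)}\ge\frac4{27}L\sigma .
\]
Let $X_t=\sum_{a\le K'}p_{t,a}-\pi K'$. In round $t$, the fairness regret in $\mathcal I$ is at least $|X_t|$, and the reward regret in $\mathcal I'$ is at least $\frac12(\frac4{27}L\sigma-X_t)_+$. Their sum is at least $\frac2{27}L\sigma\ge\frac1{27}\min\{\ell,\gamma L\delta\}$. Since $X_t$ has the same law in both instances, taking expectations and summing over $t$ completes the proof.\qed

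\end{document}
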